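# The Number of Sample Gradients Needed to Approximate a Multidimensional Recourse Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Concave approximations of an expected recourse function can be built from sample gradients alone. We ask how many sample gradients are needed for uniform accuracy $\epsilon$, up to an additive constant, on a cube of fixed dimension $d\ge2$. Each independent scenario reveals one gradient, at a point of our choice in or near the cube, and nothing else. Suppose the sample functions are piecewise linear and concave with slopes in a known finite set, as for linear programs with complete fixed recourse and random right sides. We prove that $\epsilon^{-(d+4)/3}$ samples suffice for every distribution, up to logarithmic factors. In every dimension there is a slope set for which this exponent cannot be improved. We also find the worst-case exponents of three related problems: $d$ for nonadaptive sampling, $(d+2)/2$ for general Lipschitz concave functions, and $3d/(d+1)$ for random translates of a known nondegenerate, positively homogeneous, piecewise linear concave function.

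**Keywords:** Sample gradients, recourse functions, sample complexity, concave functions, Monge–Ampère measure

We wish to approximate the function

$$F(x)=\mathbb E\,[f(x,\xi)],\qquad x\in X=[0,1]^d,$$

when the distribution of $\xi$ is unknown and

$$f(x,\xi)=\min_{a\in A}\,(a\cdot x+\xi_a)\tag{1}$$

for a known finite set $A\subset\mathbb R^d$. A finite-valued recourse function $\max\{q\cdot y: Wy=h(\xi)+Tx,\ y\ge0\}$ has this form by duality. At each iteration we choose a point and observe a gradient of $f(\cdot,\xi)$ there for a new scenario. We do not observe the scenario.

This is the information available to a newsvendor who learns only whether the stock ran out. It is also the information available to a seller who posts prices $x$ and sees which bundle $a\in A$ a customer buys. In that case $-F$ is the expected consumer surplus. Methods such as stochastic decomposition (Higle & Sen (1991)) use more information, since they store the scenarios.

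Godfrey & Powell (2001) proposed building concave piecewise linear approximations from such observations. Topaloglu & Powell (2003) proved almost sure convergence of a scheme of this kind in one dimension. Powell, Ruszczyński & Topaloglu (2004) treat several resources with separable approximations, which cannot reproduce a nonseparable $F$. Simchowitz et al. (2018) obtain nearly optimal adaptive designs for convex functions of one variable observed through noisy values. The closest multidimensional result is that of Castiglioni, Lunghi & Marchesi (2026). They learn a distribution function within $\delta$ on a fine grid from about $\delta^{-3}$ one-bit observations, in any fixed dimension.

In this paper we determine the cost of approximating the nonseparable function itself. For fixed $d\ge2$, the worst-case number of sample gradients is $\epsilon^{-\beta}$ up to logarithmic factors, with $\beta$ as follows.

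| Sample functions | Sampling | $\beta$ |
|---|---|---|
| Lipschitz and concave | nonadaptive | $d$ |
| Lipschitz and concave | adaptive | $(d+2)/2$ |
| of the form (1) | adaptive | $(d+4)/3$ |
| $\min_{a\in A}a\cdot(x-\xi)$, with $A$ the vertices of a simple polytope | adaptive | $3d/(d+1)$ |

In the last two rows, the upper bound holds for every such $A$ and the lower bound holds for a particular $A$. The third row is the main result. Its upper bound uses second moments of the sample gradients to find where pairs of resources interact. Its lower bound shows that interactions among three or more resources can be concentrated near a point without changing the distribution of any observation.

Section 1 sets up the notation and describes the algorithm. Section 2 proves both bounds for the third row. The other rows are proved in the appendix.

## 1 Basic Notation

Samples may be taken anywhere in $X^+=[-1,2]^d$. Constants do not matter for optimization, so we normalize $F(x)=\mathbb E[f(x,\xi)-f(0,\xi)]$. We call $\hat F$ an *$\epsilon$-approximation* if $\hat F-F$ is within $\epsilon$ of a constant on $X$.

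Throughout, $\epsilon$ is small. Positive constants $c,C$ may depend on $d$, $A$ and the Lipschitz constant, but not on $\epsilon$ or the distribution of $\xi$. We write $\alpha\lesssim\alpha'$ for $\alpha\le C\alpha'\log^C(1/\epsilon)$.

For nonempty $G\subset A$, let $G^\perp$ be the subspace of vectors $u$ for which $a\cdot u$ is the same for all $a\in G$. Let $U$ be a finite set of unit vectors that spans $\mathbb R^d$ and contains a basis of every $G^\perp$. When no set $A$ is given, $U$ is the standard basis.

**Terms.** Let $H=\{\bar h,\bar h/2,\ldots,h_{\min}\}$, where $\epsilon/2<h_{\min}\le\epsilon$. The constant $\bar h$ is small enough that all boxes and kernels used below stay inside $[-\frac12,\frac32]^d$. Let $Q_{u,h}g(x)$ be the average of $g$ over the segment from $x-hu$ to $x+hu$, and put

$$D_{u,\bar h}=Q_{u,\bar h},\qquad D_{u,h}=Q_{u,h}-Q_{u,2h}\quad(h<\bar h).$$

Each assignment of scales $(h_u)\in H^U$ gives an operator $D=\prod_{u\in U}D_{u,h_u}$. We call $DF$ a *term*. These operators sum to $\prod_uQ_{u,h_{\min}}$, so

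$$\Big|F-\sum_DDF\Big|\le C\epsilon.\tag{2}$$

We estimate each term within a constant multiple of $\eta=\epsilon/|H|^{|U|}$. Giving each scale its own sample is the multilevel idea of Heinrich & Sindambiwe (1999).

Fix a term. For $l=d,d-1,\ldots,1$, let $u_l\in U$ have the largest scale among the directions outside

$$E_l=\operatorname{span}(u_{l+1},\ldots,u_d),$$

and write $h_l=h_{u_l}$. Then $h_1\le\cdots\le h_d$, and

$$u\in U\setminus E_l\quad\Longrightarrow\quad h_u\le h_l.\tag{3}$$

If $h_1=\bar h$, we understand $DF$ to mean $DF-DF(0)$. This changes (2) only by an additive constant.

**Tiles.** For $t\in H$ with $t\ge h_1$, put

$$r_l=\max(h_l,t),\qquad B_t=\Big\{\sum_ls_lu_l:|s_l|\le r_l\Big\}.$$

The *$t$-tiles* are the sets $\{\sum_l s_lu_l:2r_lk_l\le s_l<2r_l(k_l+1)\}$, $k\in\mathbb Z^d$, that meet $X$. We write $x_\tau$ for the center of a tile $\tau$. Halving $t$ splits each tile into at most $2^d$ tiles. We write $B=B_{h_1}$ and call the $h_1$-tiles *final*.

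**A statistic for corners.** For a sample function (1), let $G(w)$ be the set of slopes that attain the minimum at $w$. Fix a smooth radial function $\chi:\mathbb R^2\to[0,1]$ that equals 1 on the unit disc and vanishes outside the disc of radius 2. For a two-dimensional subspace $S$, define

$$m_S(y,r)=\sum_{s\in S}\chi(s/r)\,\operatorname{area}\big(\operatorname{conv}\operatorname{proj}_SG(y+s)\big),\qquad T_S(y,r)=\mathbb E\,[m_S(y,r)].$$

Only the finitely many corners of $f$ on the plane $y+S$ contribute to the sum. It is the integral of $\chi(\cdot/r)$ against the Monge–Ampère measure of $s\mapsto f(y+s,\xi)$.

Put $R=\epsilon^{1/3}$. Let $p$ be the number of indices $i\le d/2$ with $h_{2i}\le R$. For $i\le p$, let $V_i=\operatorname{span}(u_1,\ldots,u_{2i})$. Let $\mathcal S_i$ be the finite family of planes in $V_i$ that are intersections of subspaces spanned by subsets of $U$. For a $t$-tile $\tau$, $i\le p$ and $S\in\mathcal S_i$, define

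$$\Theta_{i,S}(\tau)=\text{the average of }T_S(y,C_2r_{2i})\text{ over }y\in x_\tau+C_1B_t.$$

The constants $C_1,C_2$ are fixed in lemma 2.4 and do not depend on $\bar h$. Figure 1 gives the algorithm.

> **Step 0.** Let $\Gamma$ be a regular grid of mesh about $\epsilon$ in $X$ that includes the corners of $X$. Carry out steps 1–3 for each term.
>
> **Step 1.** If $h_1>R$, keep all final tiles and go to step 3. Otherwise set $\delta=\eta/h_1$, let $t$ be the largest scale not exceeding $R$, and keep all $t$-tiles.
>
> **Step 2.** On each kept tile $\tau$, estimate every $\Theta_{i,S}(\tau)$ within $\delta$. If some estimate is below $2\delta$, discard $\tau$ and estimate the term by zero there. If $t>h_1$, halve $t$, split the remaining tiles and repeat this step.
>
> **Step 3.** On each remaining final tile, estimate the term within $\eta$ at the points of $\Gamma$.
>
> **Step 4.** Add the estimates of all terms on $\Gamma$ and return the least concave majorant of the sum.

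Figure 1: Approximating a nonseparable recourse function

A small example shows what $T_S$ measures. Let $d=2$. In one problem, $f$ equals $\min(0,2x_1)$ or $\min(0,2x_2)$ with probability $1/2$ each. In another, $f=\min(0,x_1)+\min(0,x_2)$. The two problems have the same $F$, but $T_S(0,r)$ is 0 in the first and 1 in the second. The sample gradient $v$ reveals the difference, since $\mathbb E[v_1v_2]$ on the negative quadrant is 0 in the first problem and 1 in the second.

## 2 Sample Complexity for Multidimensional Recourse Functions

We always assume A.1 and A.2. The other two assumptions define subclasses.

**A.1.** The function $f(\cdot,\xi)$ is concave and $M$-Lipschitz on $\mathbb R^d$, for a known $M\ge1$.

**A.2.** At iteration $k$, the algorithm chooses $x^k\in X^+$ using its past observations and its own randomization. It observes only a supergradient $v^k$ of $f(\cdot,\xi^k)$ at $x^k$, selected by a fixed measurable rule. The scenario $\xi^k$ is a copy of $\xi$, independent of the past and of $x^k$.

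**A.3.** The function $f$ has the form (1).

**A.4.** We have $f(x,\xi)=\min_{a\in A}a\cdot(x-\xi)$ with $\xi\in\mathbb R^d$. Here $A$ is the vertex set of a simple $d$-dimensional polytope, that is, one with exactly $d$ edges at each vertex.

Let $\mathcal C$ be the class of all problems satisfying A.1. Let $\mathcal P(A)$ and $\mathcal T(A)$ be the classes satisfying A.3 and A.4, with arbitrary distributions of $\xi$ and with $M\ge\max_{a\in A}|a|$. For a class $\mathcal F$, let $N(\mathcal F,\epsilon)$ be the least number of samples with which some algorithm returns a concave piecewise linear $\epsilon$-approximation with probability at least $2/3$ on every problem in $\mathcal F$.

### 2.1 The Proof Technique

All four exponents have the form $(d+2j)/(j+1)$, with $j=0,1,2,d$. Suppose a change of size $h^j$ in the gradient can be hidden in any one of $h^{-d}$ balls of radius $h$. Such a change moves $F$ by $\epsilon=h^{j+1}$, and finding it takes $h^{-d-2j}$ samples. Our task is to show that $j=2$ is the right value under A.3.

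For the upper bound, we show that a term can be large on a tile only if the sample functions often have corners nearby, in several independent planes. We can estimate the frequency of these corners, and only a few tiles can have many of them. The count resembles the one that Overmars & Yap (1991) use for faces of codimension two of axis-parallel boxes.

For the lower bound, we must place a vertex of the sample function in a given ball of radius $h$ with probability nearly $h^2$. A uniformly located vertex achieves only $h^d$. We show how to add the missing probability without changing the distribution of the observation at any point.

Every estimate in figure 1 is, given the past, a mean of bounded independent variables. There are at most $\epsilon^{-C}$ such estimates. By Hoeffding's inequality, a factor $C\log(1/\epsilon)$ in the sample sizes makes all of them accurate with probability at least $1-\epsilon$. We argue on this event, and we stop the algorithm if it exceeds the resulting bound on the number of samples. The appendix uses the same convention.

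### 2.2 Important Properties

The first lemma gives the cost of step 3.

**Lemma 2.1** *If $h_1<\bar h$, then $DF(x)=\int K(x-y)\cdot\nabla F(y)\,dy$ for a known kernel $K$ that vanishes outside $CB$ and satisfies $|K|\le Ch_1/\operatorname{vol}B$. For every term and final tile, $\lesssim h_1^2/\epsilon^2$ nonadaptive samples estimate the term within $\eta$ at all grid points of the tile.*

**Proof:** The operator $D_{u,h}$ is convolution with a measure on the segment $[-2h,2h]u$ whose density is bounded by $1/h$. If $u\in U$ has a nonzero $l$th coordinate in the basis $u_1,\ldots,u_d$, then $h_u\le h_l$ by (3). Hence all these segments lie in $CB$.

If $h_1<\bar h$, the measure of $D_{u_1,h_1}$ has total mass zero. It is therefore the derivative along $u_1$ of a density bounded by 1 on the same segment. Convolving that density with the factors for $u_2,\ldots,u_d$ gives a function bounded by $Ch_1/\operatorname{vol}B$. The remaining factors have bounded total variation. This gives $K$.

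Draw $y$ uniformly from $Y=x_\tau+(C+1)B$ and observe $v$ at $y$. We have $\mathbb E[v\mid y]=\nabla F(y)$ for almost every $y$. So for each $x\in\tau$, the variable $\operatorname{vol}(Y)\,K(x-y)\cdot v$ has mean $DF(x)$ and is bounded by $Ch_1$.

If $h_1=\bar h$, then $D$ has a bounded scalar kernel $k$. We draw $y$ from $X^+$ and use $x\int_0^1k(sx-y)\,ds$ in place of $K(x-y)$. □

From here through proposition 2.1 we assume A.3. The next lemma rests on the classical very weak form of the Hessian determinant in two variables (see, for example, Lewicka & Pakzad (2017)).

**Lemma 2.2** *One sample gradient gives an unbiased estimate of $T_S(y,r)$ that is bounded by a constant independent of $r$. The same is true of $\Theta_{i,S}(\tau)$.*

**Proof:** For a smooth function $g$ of two variables, with subscripts denoting derivatives,

$$\det\nabla^2g=(g_1g_2)_{12}-\tfrac12(g_2^2)_{11}-\tfrac12(g_1^2)_{22}.$$

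Apply this to mollifications of $s\mapsto f(y+s,\xi)$ in orthonormal coordinates on $S$. Multiply by $\chi(s/r)$ and integrate by parts. The gradients of the mollifications converge boundedly almost everywhere. Their Monge–Ampère measures converge weakly, as they do for any locally uniformly convergent sequence of concave functions (Gutiérrez (2001), chapter 1). After rescaling $s$, we obtain

$$m_S(y,r)=\int\Big[\chi_{12}(s)v_1v_2-\tfrac12\chi_{11}(s)v_2^2-\tfrac12\chi_{22}(s)v_1^2\Big]ds.$$

Here $(v_1,v_2)$ is the projection on $S$ of any supergradient of $f$ at $y+rs$. This projection is unique for almost every $s$.

Now draw $s$ uniformly from the disc of radius 2, sample at $y+rs$, and return $4\pi$ times the bracket. For $\Theta_{i,S}(\tau)$, draw $y$ at random as well. □

For a triple $G=\{a_0,a_1,a_2\}\subset A$, define

$$L_Gy=\big((a_1-a_0)\cdot y,\ (a_2-a_0)\cdot y\big).$$

The kernel of $L_G$ is $G^\perp$. In what follows $S$ ranges over a fixed finite family, so constants are uniform in $S$.

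**Lemma 2.3** *There are constants $c$ and $C_0$ for which the following hold.*

*(a) If $|w-y|\le r/C_0$ and $S\cap G(w)^\perp=\{0\}$, then $m_S(y,r)\ge c$.*

*(b) There are functions $q_{G,r}\ge0$ on $\mathbb R^2$ with $\int q_{G,r}\le Cr^2$ such that*

$$T_S(y,r)\le\sum_{G}q_{G,r}(L_Gy),$$

*where the sum is over the triples with $S\cap G^\perp=\{0\}$.*

**Proof:** (a) The projection of $\operatorname{conv}G(w)$ on $S$ has an interior point. It therefore contains a disc with center $o$ and radius $2\rho$, where $\rho>0$ depends only on $A$ and $S$. For $\zeta,s\in S$ with $|\zeta-o|\le\rho$,

$$f(w+s)-\zeta\cdot s\le f(w)+\min_{a\in G(w)}(a-\zeta)\cdot s\le f(w)-\rho|s|.$$

Hence $f(y+s)-\zeta\cdot s\le f(y)+2M|w-y|-\rho|s|$. If $C_0\ge2M/\rho$, the left side attains its maximum over $S$ at a point with $|s|\le r$. Thus $\zeta$ is a supergradient of the restricted function at that point. This holds for all such $\zeta$, so $m_S(y,r)\ge\pi\rho^2$.

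(b) We always have $m_S\le\pi M^2$. If $m_S(y,r)>0$, then some triple $G$ with $S\cap G^\perp=\{0\}$ attains the minimum at a point $w$ with $|w-y|\le2r$. At this point, $L_Gw$ equals $\beta_G=(\xi_{a_0}-\xi_{a_1},\,\xi_{a_0}-\xi_{a_2})$. Take $q_{G,r}(z)=\pi M^2\,\mathbb P(|z-\beta_G|\le Cr)$. □

### 2.3 Proof of the Upper Bound

Fix a term with $h_1\le R$ and a scale $t\in H$ with $h_1\le t\le R$. We first show that discarding a tile is safe.

**Lemma 2.4** *If $C_1$ and $C_2$ are large enough, then $|DF(x)|\le Ch_1\Theta_{i,S}(\tau)$ for every $t$-tile $\tau$, every $x\in\tau$, every $i\le p$ and every $S\in\mathcal S_i$.*

**Proof:** Put $j=2i$. Write $D=D'D''$, where $D'$ collects the factors with $u\in E_j$ and $D''$ collects the others.

By (3), each factor of $D''$ has scale at most $h_j<\bar h$. Its measure is symmetric with mass zero, so it is the second derivative along $u$ of a measure on the same segment. Therefore $D''f$ is the convolution of the distribution

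$$\Big(\prod_{u\in U\setminus E_j}\partial_u^2\Big)f\tag{4}$$

with a measure supported within distance $Ch_j$ of the origin.

Near a point $w$, the function $f$ is affine along every direction in $G(w)^\perp$. This subspace has a basis in $U$. So (4) vanishes near $w$ unless $G(w)^\perp\subset E_j$, in which case we call $w$ *singular*. It follows that $D''f(y)=0$ unless a singular point lies within distance $Ch_j$ of $y$. In all cases $|D''f|\le Ch_1$, because $D_{u_1,h_1}$ is one of the factors.

A singular point satisfies $S\cap G(w)^\perp\subset V_i\cap E_j=\{0\}$. Apply lemma 2.3(a) and take expectations. For large $C_2$ we get

$$|D''F(y)|\le Ch_1\,T_S(y+e',C_2r_j)\qquad\text{whenever }|e'|\le d\,r_j.\tag{5}$$

As in lemma 2.1, the absolute value of the measure of $D'$ is at most $C$ times the law of a uniform point $e$ in $E_j\cap CB$. Let $e'$ be independent of $e$ and uniform on $\{\sum_l s_lu_l:|s_l|\le\min(r_l,r_j)\}$. By (5),

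$$|DF(x)|\le Ch_1\,\mathbb E\,[T_S(x+e+e',C_2r_j)].$$

The coordinates of $e+e'$ in the basis $u_1,\ldots,u_d$ are independent. The $l$th coordinate is bounded by $Cr_l$ and has density at most $C/r_l$. For $l\le j$ this is immediate, and for $l>j$ it follows from $r_l=\max(h_l,r_j)$. Hence, for large $C_1$, the law of $x+e+e'$ is at most $C$ times the uniform law on $x_\tau+C_1B_t$. □

Call a $t$-tile *heavy* if $\Theta_{i,S}(\tau)\ge\delta=\eta/h_1$ for all $i\le p$ and $S\in\mathcal S_i$.

**Lemma 2.5** *The number of heavy $t$-tiles is $\lesssim R^{1-d}/h_1$.*

**Proof:** Let $\bar q_{G,i}(z)$ be the average of $q_{G,C_2r_{2i}}(z+L_Ge)$ over $e\in(C_1+1)B_t$. Then $\int\bar q_{G,i}\le Cr_{2i}^2$.

Let $x$ lie in a heavy tile $\tau$. Since $x_\tau+C_1B_t\subset x+(C_1+1)B_t$, lemma 2.3(b) shows that for every $i\le p$ and $S\in\mathcal S_i$ there is a triple $G$ with

$$S\cap G^\perp=\{0\},\qquad\bar q_{G,i}(L_Gx)\ge c\delta.\tag{6}$$

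We choose triples $G_1,\ldots,G_p$ in turn. Suppose $(L_{G_1},\ldots,L_{G_{i-1}})$ is a bijection from $V_{i-1}$ to $\mathbb R^{2i-2}$. Its kernel in $V_i$ is

$$S_i=V_i\cap G_1^\perp\cap\cdots\cap G_{i-1}^\perp,$$

which is a plane in $\mathcal S_i$. For $i=1$, this means $S_1=V_1$. Choose $G_i$ by (6) with $S=S_i$. Then $(L_{G_1},\ldots,L_{G_i})$ is a bijection from $V_i$ to $\mathbb R^{2i}$.

Thus every point $x$ of a heavy tile satisfies

$$\sum_{G_1,\ldots,G_p}\ \prod_{i\le p}\bar q_{G_i,i}(L_{G_i}x)\ge(c\delta)^p.$$

The sum is over the tuples for which $(L_{G_1},\ldots,L_{G_p})$ maps $\mathbb R^d$ onto $\mathbb R^{2p}$. By a linear change of variables, each summand has integral at most $C\prod_ir_{2i}^2$ over $X^+$. Dividing by $(c\delta)^p$ and by the volume of a tile, we bound the number of heavy tiles by

$$C\prod_{i\le p}\frac{r_{2i}}{r_{2i-1}\,\delta}\ \prod_{l>2p}\frac1{r_l}.$$

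Each factor of the first product is at most $R/(h_1\delta)=R/\eta\lesssim R^{-2}$. In the second product, $r_{2p+1}\ge h_1$, and $r_l>R$ for $l\ge2p+2$ by the definition of $p$. Since $h_1\le R$, the stated bound follows whether or not the second product is empty. □

**Proposition 2.1** *Under A.1–A.3, the algorithm in figure 1 uses $\lesssim\epsilon^{-(d+4)/3}$ samples. With probability at least $1-\epsilon$, it returns a concave piecewise linear $C\epsilon$-approximation.*

**Proof:** A term with $h_1>R$ has at most $Ch_1^{-d}$ final tiles. By lemma 2.1, it costs

$$\lesssim h_1^{2-d}/\epsilon^2\le R^{2-d}/\epsilon^2=\epsilon^{-(d+4)/3}.$$

Now let $h_1\le R$. Step 2 begins with at most $CR^{-d}$ tiles, and every tile that passes the tests is heavy. By lemma 2.5, the number of tiles examined over all values of $t$ is $\lesssim R^{1-d}/h_1$. By lemmas 2.1 and 2.2, each costs $\lesssim h_1^2/\epsilon^2$ samples. The total is again $\lesssim R^{2-d}/\epsilon^2$. There are $|H|^{|U|}\lesssim1$ terms.

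A discarded tile has some $\Theta_{i,S}(\tau)\le3\delta$, so $|DF|\le C\eta$ on it by lemma 2.4. By (2), the sum formed in step 4 is within $C\epsilon$ of $F$ on $\Gamma$, up to an additive constant that we now ignore. Its least concave majorant is at most $F+C\epsilon$, since $F$ is concave. It is at least $F-C\epsilon$, since every point of $X$ is a convex combination of grid points within distance $C\epsilon$. □

### 2.4 Proof of the Lower Bound

We begin with a standard testing argument. The *affinity* of two probability laws is $\int\sqrt{dP\,dP'}$.

**Lemma 2.6** *Let $Z_1,\ldots,Z_{n_0}\subset X$ be disjoint, and consider problems with expected functions $F_0,\ldots,F_{n_0}$. Suppose the following hold for each $i\ge1$.*

- *The laws of the observation at $x$ in problems $0$ and $i$ coincide for $x\notin Z_i$, and have affinity at least $1-\theta$ for $x\in Z_i$.*
- *The oscillation of $F_i-F_0$ on $X$ exceeds $4\epsilon$.*

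*Then an algorithm that finds an $\epsilon$-approximation with probability at least $2/3$ on all these problems needs at least $n_0/(384\theta)$ samples.*

**Proof:** Suppose the algorithm takes $n$ samples. In problem 0, some $Z_i$ receives at most $n/n_0$ samples in expectation. Put $m=\lfloor12n/n_0\rfloor$, and halt the algorithm just before an $(m+1)$st sample in $Z_i$.

Consider the event that the algorithm finishes and returns an $\epsilon$-approximation of $F_0$. It has probability at least $7/12$ in problem 0 and at most $1/3$ in problem $i$. So the two laws of the history have total variation distance at least $1/4$.

By backward induction over the iterations, their affinity is at least $(1-\theta)^m$. Their distance is therefore at most $\sqrt{1-(1-\theta)^{2m}}\le\sqrt{2m\theta}$. Hence $m\theta\ge1/32$. □

Let $A_0=\{0,e_1,\ldots,e_d\}$. Fix a smooth function $\psi$ supported in the open unit ball with $\psi(0)=1$. The next lemma turns the probability of a vertex into a change in $F$.

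**Lemma 2.7** *Suppose the law of $f$ has a component $\min_{a\in A_0}a\cdot(x-b)$ in which $b$ has density at least $\lambda h^{-d}$ on a ball $Z\subset X$ with center $z$ and radius $h$. Put $\Psi(x)=\kappa\lambda h\,\psi((x-z)/h)$, where $\kappa$ is a small constant. Then the density of $b$ can be changed so that $F$ changes by $\Psi$. The probabilities of the observations change by at most $C\lambda$ on $Z$ and do not change elsewhere.*

**Proof:** Put $e_0=-(1,\ldots,1)$ and add $\nu=\partial_{e_0}\partial_{e_1}\cdots\partial_{e_d}\Psi$ to the density. Since $\int\nu=0$ and $|\nu|\le C\kappa\lambda h^{-d}$, we still have a probability law.

Slope $e_i$ is observed when $x-b$ lies in the cone generated by $e_0,\ldots,e_d$ with $e_i$ omitted. Slope 0 corresponds to omitting $e_0$. Each set of generators has determinant $\pm1$, and integrating $\nu$ over the cone removes the $d$ corresponding derivatives. So the probability of slope $e_i$ changes by $\partial_{e_i}\Psi(x)$, and that of slope 0 changes by $\partial_{e_0}\Psi(x)$. In particular, $\nabla F$ changes by $\nabla\Psi$. □

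We now show how to make $\lambda$ almost as large as $h^2$ without detection.

A *simplex* is a nonempty affinely independent set $G$ of rational slopes. Let $\Lambda_G=\operatorname{span}(G-G)$. A *signed mixture* $\mu$ assigns to each of finitely many simplices a bounded, compactly supported function $\mu_G$ on $\Lambda_G$. For a single point $G$, this is a number. We read $\mu_G(b)$ as the density of the sample function $\min_{a\in G}a\cdot(x-b)$. Put

$$N_G(a)=\{z:(a'-a)\cdot z\ge0\text{ for all }a'\in G\}.$$

The signed probability of observing slope $a$ at $x$ is

$$\sigma_a(x)=\sum_{G\ni a}\int_{\Lambda_G}\mu_G(b)\,1_{N_G(a)}(x-b)\,db.$$

This is continuous in $x$, and ties have measure zero at every $x$. We call $\mu$ *invisible* if every $\sigma_a$ is identically zero. Summing over $a$ shows that an invisible mixture has total mass zero. Linear combinations of invisible mixtures are invisible. So are translates, obtained by shifting each $\mu_G$ by the projection of one vector on $\Lambda_G$.

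**Lemma 2.8** *Let $\mathcal K$ be a rational triangulation of a $k$-dimensional polytope $\Pi\subset\mathbb R^k$. Let $\mathcal K^\circ$ consist of its simplices, of all dimensions, that are not contained in the boundary of $\Pi$. Let $\ell$ be affine on each simplex and zero on every edge of $\Pi$, and let $g_G\in\Lambda_G$ be its gradient along $G$. Let $\varphi$ be Lipschitz with compact support. For $G\in\mathcal K^\circ$, let $\mu_G$ be the marginal on $\Lambda_G$ of*

$$(-1)^{k-\dim G}\,g_G\cdot\nabla\varphi.$$

*Then $\mu$ is invisible.*

**Proof:** The cone $N_G(a)$ is invariant under translations orthogonal to $\Lambda_G$. Hence $\sigma_a$ is the convolution of $\varphi$ with

$$\sum_{G\in\mathcal K^\circ,\ G\ni a}(-1)^{k-\dim G}\,g_G\cdot\nabla1_{N_G(a)}.$$

By the divergence theorem, this distribution is a sum of measures on the hyperplanes orthogonal to $a'-a$, one for each edge $\{a,a'\}$ of $\mathcal K$. Since $g_G\cdot(a'-a)=\ell(a')-\ell(a)$, the measure for this edge has surface density

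$$\frac{\ell(a')-\ell(a)}{|a'-a|}\,\Sigma(z),\qquad\Sigma(z)=\sum_{G\in\mathcal K^\circ,\ G\ni a,a'}(-1)^{k-\dim G}\,1_{N_G(a)}(z).$$

Let $\bar a$ be the midpoint of the edge, and let $z$ be orthogonal to $a'-a$. We claim that $\Sigma(z)=1$ if $\bar a$ minimizes $y\cdot z$ over $\Pi$, and $\Sigma(z)=0$ otherwise.

We use the Euler characteristic (Barvinok (2002)). It is a linear functional on the span of the indicators of polytopes. It equals 1 on a nonempty polytope and $(-1)^j$ on the relative interior of a $j$-dimensional polytope. The relative interiors of the simplices in $\mathcal K^\circ$ partition the interior of $\Pi$. Intersecting this partition with a small open cube around any point and taking Euler characteristics gives

$$1_\Pi=\sum_{G\in\mathcal K^\circ}(-1)^{k-\dim G}\,1_{\operatorname{conv}G}.\tag{7}$$

Take a closed cube around $\bar a$ that meets only those polytopes in (7) that contain $\bar a$. Intersect it with $\{y:y\cdot z=\bar a\cdot z-s\}$ for very small $s>0$. A polytope in (7) meets the resulting set exactly when it contains $\bar a$ and $\bar a$ does not minimize $y\cdot z$ over it.

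Restrict (7) to this set, take Euler characteristics, and subtract the result from (7) evaluated at $\bar a$. Each polytope now contributes exactly when it contains $\bar a$ as a minimizer. For a simplex $G$, this means that $a,a'\in G$ and $z\in N_G(a)$. The claim follows.

If $\bar a$ lies on an edge of $\Pi$, then so do $a$ and $a'$, and $\ell(a')-\ell(a)=0$. Otherwise $\bar a$ is in the relative interior of a face of dimension at least two. Then $\Sigma$ vanishes outside a subspace of dimension $k-2$, which has surface measure zero. In both cases the measure for the edge is zero. □

**Lemma 2.9** *Let $G\subset\mathbb Q^d$ be a simplex of dimension $k\ge3$. There are a finite family of simplices and a constant $C$ with the following property. For all $\gamma,h\in(0,\frac12]$, there is an invisible mixture $\mu$ on this family that vanishes for $|b|>C$ and satisfies*

$$\mu_{G'}\ge-C\gamma^{1-k}\ \text{ for all }G',\qquad\mu_G(b)\ge(|b|+h)^{2+\gamma-k}-C\gamma^{1-k}.$$

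**Proof:** We first work in $\mathbb R^k$. Let $\Pi=\operatorname{conv}(0,e_1,\ldots,e_k)$ and let $\mathcal K$ be its barycentric subdivision. On each simplex of $\mathcal K$, the coordinates $y_1,\ldots,y_k$ have a fixed order. Let $y_{(3)}$ be the third largest coordinate, and define

$$\ell_i(y)=\min(y_i,y_{(3)}),\qquad i=1,\ldots,k.$$

These functions are affine on each simplex. They vanish on the edges of $\Pi$, where at most two coordinates are nonzero. Also define

$$\varphi_i(b)=b_i\,\omega(\|b\|_1),\qquad\omega(t)=\max\{(t+h)^{2+\gamma-k}-1,\ 0\}.$$

Apply lemma 2.8 to each pair $(\ell_i,\varphi_i)$ and add the $k$ mixtures.

On a $k$-dimensional simplex we have $\ell_i(y)=y_{i'}$, where $i'=i$ for all but two indices $i$. Put $t=\|b\|_1$. Since $\omega'\le0$, the density of this simplex satisfies, almost everywhere,

$$\begin{aligned}\sum_i\partial_{i'}\varphi_i(b)&=(k-2)\,\omega(t)+\omega'(t)\sum_ib_i\operatorname{sign}(b_{i'})\\&\ge(k-2)\,\omega(t)+t\,\omega'(t)\\&\ge\gamma\,(t+h)^{2+\gamma-k}-k.\end{aligned}$$

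For the lower-dimensional simplices, note that $|\nabla\varphi_i(b)|\le C(|b|+h)^{2+\gamma-k}$ and that $\varphi_i$ vanishes for $|b|>1$. Integrating out $k-j$ variables shows that the density of a $j$-dimensional simplex, $j<k$, has absolute value at most

$$C\int_0^1(s+|b|+h)^{1+\gamma-j}\,ds.$$

This is at most $C(|b|+h)^{2+\gamma-j}$ for $j\ge3$. For $j\le2$, it is at most $C/\gamma$ on the support.

Choose a rational affine map $y\mapsto a_0+Jy$ that takes a $k$-dimensional simplex of $\mathcal K$ onto $G$. Identify $b\in\Lambda_G$ with $J^{\mathsf T}b\in\mathbb R^k$. Since $(Jy)\cdot(x-b)=y\cdot(J^{\mathsf T}x-J^{\mathsf T}b)$, we obtain an invisible mixture in $\mathbb R^d$ that obeys the same bounds up to constants. After multiplying it by $C/\gamma$, its densities are bounded below as follows:

- by $(|b|+h)^{2+\gamma-k}-C/\gamma$ in dimension $k$;
- by $-(C/\gamma)(|b|+h)^{2+\gamma-j}$ in dimensions $3\le j<k$;
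- by $-C/\gamma^2$ in dimensions $j\le2$.

For $k=3$ this proves the lemma. For larger $k$ we use induction. For each simplex of dimension $3\le j<k$ in the mixture, we add $C/\gamma$ times the mixture that the lemma provides for that simplex. This cancels the unbounded negative parts. Since $\gamma^{-1}\gamma^{1-j}\le\gamma^{1-k}$, the required bounds hold. □

**Proposition 2.2** *For each $d\ge2$ there is a finite set $A_*\subset\mathbb Q^d$ such that*

$$N(\mathcal P(A_*),\epsilon)\ge c\,\epsilon^{-(d+4)/3}\big(\log\tfrac1\epsilon\big)^{-(d-1)(d-2)/3}.$$

**Proof:** Let $d\ge3$. Apply lemma 2.9 to $G=A_0$. Let $A_*$ be the set of all vertices of the resulting family, and add the single points of $A_*$ to the family.

In problem 0, we choose $G$ uniformly from the family, choose $b$ uniformly from a large fixed ball in $\Lambda_G$, and set $f(x)=\min_{a\in G}a\cdot(x-b)$. On $X^+$ this is a problem in $\mathcal P(A_*)$, since the unused slopes can be given large intercepts. Because of the single points, every slope is observed with probability at least $c$ at every point.

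Put $\gamma=1/\log(1/h)$, and take $n_0\ge ch^{-d}$ disjoint balls $Z_i\subset X$ of radius $h$. Translate the mixture of lemma 2.9 to the center of $Z_i$, multiply it by $c\gamma^{d-1}$, and add it to problem 0. For small $c$, all densities remain nonnegative and the total mass remains 1. The law of every observation is unchanged, and therefore so is $F$.

Since $h^\gamma=1/e$, the simplex $A_0$ now has density at least $\lambda h^{-d}$ on $Z_i$, where $\lambda=c'\gamma^{d-1}h^2$. Apply lemma 2.7 and call the result problem $i$. Choose $h$ so that $\kappa\lambda h=5\epsilon$. Then $h$ has order $(\epsilon\log^{d-1}(1/\epsilon))^{1/3}$.

The observation probabilities in problem 0 are bounded below, so lemma 2.6 applies with $\theta=C\lambda^2$. At least $ch^{-d}\lambda^{-2}$ samples are needed. This has order $h^{2-d}/\epsilon^2$, which is the stated bound.

For $d=2$, take the family consisting of $A_0$ and its points. Problem 0 then already allows $\lambda=ch^2$, and the same argument applies without an invisible mixture. □

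Combining the two bounds gives the main result.

**Theorem 2.1** *Fix $d\ge2$ and assume A.1 and A.2. For every finite $A\subset\mathbb R^d$,*

$$N(\mathcal P(A),\epsilon)\lesssim\epsilon^{-(d+4)/3}.$$

*There is a finite $A_*\subset\mathbb Z^d$ for which also $\epsilon^{-(d+4)/3}\lesssim N(\mathcal P(A_*),\epsilon)$.*

**Proof:** Apply proposition 2.1 with $\epsilon/C$ in place of $\epsilon$, and proposition 2.2. Clearing the denominators of $A_*$ only rescales $\epsilon$. □

The same tools give the other three exponents.

**Theorem 2.2** *Fix $d\ge2$ and assume A.1 and A.2.*

*(a) If the sampling points must be chosen before any observation, then $\lesssim\epsilon^{-d}$ samples suffice for $\mathcal C$, and $c\epsilon^{-d}$ are needed even for $\mathcal T(A_0)$.*

*(b) We have $c\epsilon^{-(d+2)/2}\le N(\mathcal C,\epsilon)\lesssim\epsilon^{-(d+2)/2}$.*

*(c) For every $A$ as in A.4, $N(\mathcal T(A),\epsilon)\lesssim\epsilon^{-3d/(d+1)}$. Moreover, $N(\mathcal T(A_0),\epsilon)\ge c\epsilon^{-3d/(d+1)}$.*

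**Remark:** Assumption A.4 describes a dual nondegenerate linear program with complete recourse in which the decision can offset every row of the right side. For such programs the exponent is below 3 in every dimension. Theorem 2.1 shows that no bound independent of the dimension holds for fixed recourse in general.

Our constants and logarithmic powers depend on $d$ and $A$ and may be very large. Particular slope sets can be easier than $A_*$. We have not determined the exponent for transportation problems in which only the supplies are controlled.

## A Appendix: Proof of Theorem 2.2

For each upper bound, it suffices to estimate $F$ on $\Gamma$ within $C\epsilon$, up to a constant, and then take the least concave majorant.

**Proof of (a):** Apply lemma 2.1 to every final tile of every term. Since $h_1>\epsilon/2$, each term costs $\lesssim h_1^{2-d}/\epsilon^2\lesssim\epsilon^{-d}$.

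For the lower bound, take $n_0\ge c\epsilon^{-d}$ disjoint balls of radius $h=C\epsilon$ in $X$. A nonadaptive design with fewer than $n_0/10$ points misses some ball $Z$ with probability at least $9/10$. Let $\xi$ be uniform on $Z$, and apply lemma 2.7 with constant $\lambda$. If $C$ is large, the two resulting problems have no common $\epsilon$-approximation. The laws of their histories are within total variation distance $1/10$, so no algorithm succeeds with probability $2/3$ on both. □

**Proof of (b):** We use a functional form of the construction of Dudley (1974) and Bronshtein & Ivanov (1975). Let $\mathcal Z$ be a $\sqrt\epsilon$-net of the points within distance $M$ of $X$, with $|\mathcal Z|\le C\epsilon^{-d/2}$. Put

$$\Phi(z)=\max_{y\in X}\{F(y)-\tfrac12|y-z|^2\}.$$

For $x\in X$ we have

$$F(x)\le\min_{z\in\mathcal Z}\{\Phi(z)+\tfrac12|x-z|^2\}\le F(x)+\epsilon/2.\tag{8}$$

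The first inequality is immediate. For the second, let $g$ be a supergradient of $F$ at $x$. Bounding $F(y)$ by $F(x)+g\cdot(y-x)$ gives

$$\Phi(z)+\tfrac12|x-z|^2\le F(x)+\tfrac12|z-x+g|^2.$$

Now choose $z$ within $\sqrt\epsilon$ of $x-g$.

For a 1-strongly concave objective with bounded unbiased supergradients, $n$ steps of the projected stochastic gradient method with weighted averaging leave an expected gap of at most $C/n$ (Lacoste-Julien, Schmidt & Bach (2012)). For each $z\in\mathcal Z$, make $C\log(1/\epsilon)$ independent runs of $C/\epsilon$ steps on the problem defining $\Phi(z)$. Round the outputs to $\Gamma$. By Markov's inequality and independence, with probability at least $1-\epsilon$ every $z$ has an output whose gap is at most $C\epsilon$. This stage costs $\lesssim\epsilon^{-1-d/2}$ samples and produces $n_1\lesssim\epsilon^{-d/2}$ points.

Estimate $F$ at these points, up to a common constant, by applying lemma 2.1 only to the tiles that contain them. Each term costs

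$$\lesssim\min(n_1,h_1^{-d})\,h_1^2/\epsilon^2\le n_1^{1-2/d}/\epsilon^2\lesssim\epsilon^{-(d+2)/2}.$$

The largest estimated objective value for each $z$ gives $\Phi(z)$ within $C\epsilon$, up to the same constant. Then (8) gives $F$.

For the lower bound, let $f(x,\zeta)=-\frac14\sqrt{1+|x|^2}+\zeta\cdot x$. Here $\zeta$ is supported in the ball of radius $1/4$, and the square root of its density is Lipschitz. In problem $i$, add $\kappa h^2\psi((x-z_i)/h)$, where the $z_i$ are the centers of $ch^{-d}$ disjoint balls of radius $h$ in $X$. For a small constant $\kappa$, A.1 still holds. The observation shifts by at most $Ch$ on the $i$th ball and is unchanged elsewhere. Apply lemma 2.6 with $\theta=Ch^2$ and $\kappa h^2=5\epsilon$. □

**Proof of (c):** Now put $R=\epsilon^{1/(d+1)}$. Terms with $h_1>R$ are estimated on all tiles, at a cost $\lesssim R^{2-d}/\epsilon^2=\epsilon^{-3d/(d+1)}$. For the other terms we estimate $\nabla F$ directly.

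Since the polytope is simple, slope $a$ attains the minimum exactly when $W_a\xi\le W_ax$, for a known invertible matrix $W_a$. So $\nabla F=\sum_aa\rho_a$ almost everywhere, where $\rho_a(x)=\mathbb P(W_a\xi\le W_ax)$. Cover $[-\frac12,\frac32]^d$ by finitely many subsets of $X^+$ that are cubes in the coordinates $W_ax$. In each cube, place a grid with $2^j$ points per axis, where $2^{-j}$ has order $\epsilon^{d+2}$. Shift the grid slightly at random, so that almost surely ties have probability zero at all its points. A sample at a grid point then reveals the indicator whose mean is $\rho_a$.

Put $\delta=\eta/R$. We claim that $\lesssim\delta^{-3}$ samples estimate $\rho_a$ within $\delta$ on the grid. This is the theorem of Castiglioni, Lunghi & Marchesi (2026), and we include a short proof.

The grid values on each axis are the right endpoints of $2^j$ consecutive intervals, the first of which is unbounded. Consider the boxes that are products of dyadic unions of these intervals. The probability of such a box is a signed sum of at most $2^d$ grid values of $\rho_a$. It can therefore be estimated within $\delta'=\delta/(3(j+1)^d)$ from $\lesssim\delta^{-2}$ samples.

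Start with the largest box. Whenever an estimate is at least $2\delta'$, examine all halves of that box. Boxes of the same shape are disjoint, so at most $(j+1)^d/\delta'$ boxes are split. A box that is never examined has probability at most $3\delta'$, and we estimate it by zero. Each grid orthant is a disjoint union of at most $(j+1)^d$ boxes, which proves the claim.

Extend the estimate by rounding to the nearest grid point. A distribution function is monotone in each variable, so the rounding error has integral at most $C\epsilon^{d+2}$. Insert the resulting estimate of $\nabla F$ in the formula of lemma 2.1. A term with $h_1\le R$ then has error at most

$$Ch_1\delta+Ch_1^{1-d}\epsilon^{d+2}\le C\eta.$$

The cost is $\lesssim\delta^{-3}\lesssim\epsilon^{-3d/(d+1)}$.

For the lower bound, let $A=A_0$ and let $\xi$ be uniform on $X^+$. Every slope has probability at least $c$ at every point of $X$. Apply lemma 2.7 on each of $ch^{-d}$ disjoint balls, with $\lambda=3^{-d}h^d$ and $\kappa\lambda h=5\epsilon$. Lemma 2.6 with $\theta=C\lambda^2$ shows that $ch^{-3d}$ samples are needed, and this has order $\epsilon^{-3d/(d+1)}$. □
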